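# The two-phase radar method: A uniformly superlinear line search for piecewise linear concave functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radar method maximizes a one-dimensional piecewise linear concave (OPLC) function, given as the lower envelope of finitely many lines. Its basic operation is a *scan*, which intersects a straight line with the envelope of either the increasing or the nonincreasing lines. The method is known to converge finitely and superlinearly, but the superlinear rate is not uniform over the instances. We propose a two-phase version that uses the same kind of scans, constant storage and no prior information on the function. In exact arithmetic, its error in the objective value after $k\ge2$ scans is at most $\Delta_0(174\ln k/k)^k$ on every instance, where $\Delta_0$ is the gap between the two envelopes at the starting point. Thus $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ scans give error at most $\varepsilon\Delta_0$. For integer coefficients of absolute value at most $B$, an exact maximizer is found in $(2+o(1))\ln B/\ln\ln B$ scans. Both counts are optimal, leading constants included, among deterministic methods that access the lines only through scans.

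**Keywords:** Piecewise linear concave function, line search, radar method, superlinear convergence, discrete Newton method, oracle complexity.

## 1 Introduction

This paper determines how fast a one-dimensional piecewise linear concave (OPLC) function can be maximized with the operations of the radar method.

Such functions appear in the line searches of nondifferentiable optimization, for instance within cutting plane schemes [Kel60]. The radar step was introduced by Beltran and Heredia [BH05] as an approximate line search. Beltran-Royo [Bel07] iterated it to obtain an exact one. The main result of that paper [Bel07, Theorem 2] states that the radar method converges finitely and superlinearly, with order at least two.

The sequence of iterates is finite, so its order of convergence does not bound the error after a given number of iterations. In fact, the error may only be halved at each of arbitrarily many iterations (section 5). Linear convergence is also the usual guarantee for general line searches, such as bisection, the golden section method and their refinements for convex functions [OH23]. For Lipschitz concave functions it is the best possible guarantee if one uses only values and supergradients of the objective [NY83].

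Faster uniform rates are known when the slopes are under control. Radzik [Rad92] analyzed the discrete Newton method through an inequality that trades the decrease of the residual against the change of the slope. Dadush, Koh, Natura and Végh [DKNV23] accelerated that method by a look-ahead step. Recently, Wang, Chen and Xia [WCX27] proved that the minimax error for finding the root of a monotone concave function with $k$ first-order queries lies between $(c/k)^k$ and $(C/k)^k$. They assume that the absolute slopes lie between two fixed positive numbers, on which the constants depend. In a line search no such bounds are available, since the function may become arbitrarily flat near its maximum.

We show that the OPLC problem needs no assumption of this kind. The radar method treats the increasing and the nonincreasing lines separately, and it intersects their envelopes with straight lines. We call this operation a *scan*; one radar iteration consists of two scans. Our results are the following.

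- A two-phase radar method terminates finitely (Theorem 1). After $k\ge2$ scans its error, relative to the initial gap between the two envelopes, is at most $(174\ln k/k)^k$ (Theorem 2). This bound depends neither on the slopes nor on the number of lines or break points.
- For integer coefficients bounded by $B$, the method stops after at most $(2+o(1))\ln B/\ln\ln B$ scans. The original method may need $\log_2B+1$ iterations.
- No deterministic method based on scans has a smaller leading constant in its number of scans, for either the approximate or the exact problem. In particular, no such method has a uniform order of convergence larger than one (Theorem 3).

The second phase of our method alternates between the two envelopes. In dual form this iteration appears in Grushko [Gru12], who proves that it is finite and leaves its complexity open. Our estimate for it is an analogue of Radzik's inequality. The first phase makes optimistic probes, in the spirit of the look-ahead of [DKNV23]. The main new point is that a probe is useful whatever its outcome: a success reduces the gap by a large factor, and a failure proves that the second phase is well conditioned. Our lower bound divides a fixed range of slopes into equal shares, as does [WCX27, Lemma 4.1]. Here the construction must also resist queries along arbitrary straight lines and have small integer coefficients.

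The OPLC problem is a linear program in two variables. With $m$ lines and working storage proportional to $m$, it can be solved in $O(m)$ operations [Meg83, Dye84], and we do not improve on that bound. Trade-offs between passes and storage, as functions of $m$, are studied in [CC07, AKZ19]. Our subject is the rate of convergence per scan. Like the radar method, our method stores only a constant number of scalars.

Section 2 introduces the problem and the scans, and section 3 describes the method. The convergence theorems and the lower bound are proved in section 4. Section 5 compares the two radar methods on an explicit family, and section 6 concludes.

## 2 Statement of the problem

Let $r_j(\alpha)=m_j\alpha+n_j$ for $j\in J=\{1,\dots,m\}$. The *OPLC problem* is
$$f^*=\max_{\alpha\in\mathbb R}f(\alpha),\qquad f(\alpha)=\min_{j\in J}r_j(\alpha).\tag{1}$$
We assume that $f^*$ is finite and that the starting point $0$ is not optimal. After a reflection if necessary, the smallest maximizer $\alpha^*$ exists and is positive. Then $J^+=\{j\mid m_j>0\}$ and $J^-=\{j\mid m_j\le0\}$ are nonempty, and we define
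$$P(\alpha)=\min_{j\in J^+}r_j(\alpha),\qquad N(\alpha)=\min_{j\in J^-}r_j(\alpha).$$
Both envelopes are concave, $P$ is strictly increasing and $N$ is nonincreasing. We have $f=\min\{P,N\}$, and $\alpha^*$ is the only solution of $P(\alpha)=N(\alpha)$.

**Definition 1** The *gap* at $\alpha$ is $\Delta(\alpha)=|N(\alpha)-P(\alpha)|$. The *initial gap* is $\Delta_0=\Delta(0)$.

The value $f^*$ always lies between $P(\alpha)$ and $N(\alpha)$, so
$$0\le f^*-f(\alpha)\le\Delta(\alpha).\tag{2}$$
If $|m_j|\le L$ for all $j$, then $\Delta_0\le2L\alpha^*$. Bounds relative to $\Delta_0$ therefore imply bounds in the usual Lipschitz normalization.

**Definition 2** Let $E$ be $P$ or $N$, and let $\ell$ be a straight line in the plane. A *scan of $E$ along $\ell$* returns the set of points of $\ell$ that lie on or below the graph of $E$. This set is an interval of $\ell$, possibly empty or unbounded. For each of its end points, the scan also returns a defining line of $E$ through that point.

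A scan takes one pass over $J^+$ or $J^-$. In the scans made by our method there is exactly one end point, and ties between defining lines may be broken arbitrarily. A vertical scan is an evaluation of $P$ or $N$. For $\ell(\alpha)=c\alpha+d$, the abscissa of the end point is
$$\max_{j\in J^+}\frac{d-n_j}{m_j-c}\quad(\text{scan of }P,\ c\le0),\qquad\qquad\min_{j\in J^-}\frac{n_j-d}{c-m_j}\quad(\text{scan of }N,\ c>0).\tag{3}$$

If $N$ is constant, one horizontal scan of $P$ at that height solves (1). We exclude this trivial case. Then $N$ takes each value $d<f^*$ exactly once. The corresponding abscissa is given by the second formula in (3), with $c=0$ and the horizontal lines omitted.

In this terminology, an iteration of the radar method of [Bel07] evaluates $P$ at the current point and then scans $N$ along the steepest active line.

## 3 The two-phase radar method

The first phase maintains a level set $[a_i,b_i]$ of $f$. Since the envelopes are monotone, both $N(a_i)$ and $P(b_i)$ are upper bounds for $f^*$. The method guesses that the smaller one is almost exact, and makes a radar step from a level just below it. The first wrong guess starts the second phase, in which each envelope is scanned along the line just found on the other.

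**Two-phase radar method**

Step 1. *Initialization:* Set $a_1=0$ and $i=1$. Evaluate $P(0)$ and $N(0)$.

Step 2. *Bounds:* Find $b_i$ with $N(b_i)=P(a_i)$ by a horizontal scan, and evaluate $P(b_i)$. Set
$$U_i=\min\{N(a_i),P(b_i)\},\qquad G_i=U_i-P(a_i).$$

Step 3. *Probe:* Set $\lambda_i=(i+1)^8$ and $v_i=U_i-G_i/\lambda_i$. Scan $P$ horizontally at height $v_i$, obtaining an abscissa $c_i$ and a line $r^i$.

Step 4. *Radar step:* Scan $N$ along $r^i$, obtaining an abscissa $e_i$ and a line $s^i$. If $e_i<c_i$, the probe *fails*; go to Step 6.

Step 5. *Successful probe:* Set $a_{i+1}=e_i$ and evaluate $P(a_{i+1})$. The value $N(a_{i+1})$ is known from Step 4. If the two values agree, stop. Otherwise increase $i$ by one and go to Step 2.

Step 6. *Second phase:* Set $x_0=c_i$, $\ell_0=r^i$, $x_1=e_i$ and $\ell_1=s^i$. For $h=1,2,\dots$, scan $P$ (if $h$ is odd) or $N$ (if $h$ is even) along $\ell_h$, obtaining an abscissa $x_{h+1}$ and a line $\ell_{h+1}$. Stop when $x_{h+1}=x_h$.

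The *current iterate* $\alpha^k$ after $k$ scans is the last abscissa obtained in Step 4 or Step 6, or $0$ if there is none yet. It remains constant after the method stops.

Step 4 of iteration $i$ is scan number $5i+1$. Hence, as long as no probe has failed and the method has not stopped,
$$\alpha^k=a_{\lceil k/5\rceil}.\tag{4}$$
If probe $i$ fails, then
$$\alpha^{5i+n}=x_n\qquad(n\ge1).\tag{5}$$

**Remark 1** a) The method needs no Lipschitz constant, search interval or target accuracy.

b) One may run it side by side with the original radar method and stop when either one stops. This at most doubles the number of scans of the faster method. In particular, it retains the bound of [Bel07, Theorem 1] in terms of break points, up to that factor.

## 4 Convergence issues

### 4.1 Finite convergence of the two-phase radar method

**Lemma 1** *If a line of $J^+$ meets the graph of $N$ at abscissa $x$, then $x\le\alpha^*$. If a line of $J^-$ meets the graph of $P$ at abscissa $x$, then $x\ge\alpha^*$.*

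**Proof:** For a line $r$ of $J^+$, the function $r-N$ is strictly increasing, and $r(\alpha^*)\ge P(\alpha^*)=N(\alpha^*)$. For a line $s$ of $J^-$, the function $P-s$ is strictly increasing, and $s(\alpha^*)\ge N(\alpha^*)=P(\alpha^*)$. ■

**Lemma 2 (Gap reduction)** *At every iteration $i$ of the first phase:*

*a) $a_i<\alpha^*<b_i$ and $P(a_i)<f^*\le U_i$.*

*b) The probe succeeds if and only if $v_i\le f^*$. In that case $a_i<c_i\le a_{i+1}\le\alpha^*$.*

*c) $f^*-f(a_i)\le G_i\le\Delta_0/(i!)^8$.*

**Proof:** (a) We have $a_1<\alpha^*$ by assumption. For $i>1$, Lemma 1 gives $a_i\le\alpha^*$, and equality would have stopped the method. Thus $N(b_i)=P(a_i)<f^*$, which implies $b_i>\alpha^*$. By monotonicity, $N(a_i)\ge f^*$ and $P(b_i)\ge f^*$.

(b) The function $r^i-N$ is strictly increasing and vanishes at $e_i$. Also, $r^i(c_i)=P(c_i)=v_i$. Therefore
$$e_i\ge c_i\iff P(c_i)\le N(c_i)\iff c_i\le\alpha^*\iff v_i\le f^*.$$
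Since $G_i>0$ and $\lambda_i>1$, we have $v_i>P(a_i)$, so $c_i>a_i$. The inequality $a_{i+1}\le\alpha^*$ is Lemma 1.

(c) The first inequality follows from (a). Suppose that iteration $i+1$ takes place. Then $a_{i+1}>a_i$, so $N(b_{i+1})>N(b_i)$ and $b_{i+1}<b_i$. Consequently $U_{i+1}\le U_i$. Moreover $P(a_{i+1})\ge v_i$, and hence
$$G_{i+1}\le U_i-v_i=G_i/(i+1)^8.$$
The claim follows by induction from $G_1\le\Delta_0$. ■

For the second phase, let $\mu_h$ be the absolute value of the slope of $\ell_h$, and put
$$t_h=|x_{h+1}-x_h|,\qquad\sigma_h=\mu_h+\mu_{h+1}.$$
Of any two consecutive lines, one belongs to $J^+$, so $\sigma_h>0$.

**Lemma 3 (Interval reduction)** *In the second phase:*

*a) $\alpha^*$ lies between $x_h$ and $x_{h+1}$, and $t_h=0$ if and only if $x_h=\alpha^*$.*

*b) If $t_{h+1}>0$, then $\mu_{h+2}>\mu_h$ and*
$$t_{h+1}\le\Big(1-\frac{\sigma_h}{\sigma_{h+1}}\Big)t_h.\tag{6}$$

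**Proof:** (a) The failure of the probe gives $x_0>\alpha^*$. Together with Lemma 1, this shows that $x_h\ge\alpha^*$ for even $h$ and $x_h\le\alpha^*$ for odd $h$. In particular, $t_h=0$ implies $x_h=\alpha^*$. Conversely, if $x_h=\alpha^*$, then $\ell_h$ passes through $(\alpha^*,f^*)$. This point lies on both graphs, so the next scan returns it.

(b) Let $y_h=\ell_h(x_h)$. The line $\ell_h$ also passes through $(x_{h+1},y_{h+1})$. For even $h$ we move to the left on an increasing line, and for odd $h$ we move to the right on a nonincreasing line. In both cases
$$y_h-y_{h+1}=\mu_ht_h.$$
The point $(x_h,y_h)$ lies on the envelope of the class to which $\ell_{h+2}$ belongs. Therefore, for either parity,
$$y_h\le\ell_{h+2}(x_h)=y_{h+2}+\mu_{h+2}(t_h-t_{h+1}).$$
Substituting $y_h-y_{h+2}=\mu_ht_h+\mu_{h+1}t_{h+1}$ gives
$$\sigma_{h+1}t_{h+1}\le(\mu_{h+2}-\mu_h)t_h=(\sigma_{h+1}-\sigma_h)t_h.$$
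Both assertions follow. ■

**Theorem 1** *Let $\rho$ be the number of segments of the graph of $f$ over $[0,\alpha^*]$. The two-phase radar method stops at $\alpha^*$ after at most $5\rho+m$ scans.*

**Proof:** Both stopping tests imply that the current iterate is $\alpha^*$. Let $0=p_0<\dots<p_\rho=\alpha^*$ be the abscissas of the ends of the segments.

Suppose that probe $i$ succeeds, with $c_i\in\,]p_{q-1},p_q]$. We claim that $a_{i+1}\ge p_q$. This is clear if $c_i=p_q$. Otherwise $r^i$ is the line containing that segment, so $r^i(p_q)=P(p_q)\le N(p_q)$, and again $e_i\ge p_q$.

If $q=\rho$, the method therefore stops. If it continues, then $c_{i+1}>p_q$. Thus the first phase has at most $\rho$ iterations, including a possible failed one. If no probe fails, the number of scans is at most $5\rho+2\le5\rho+m$.

Suppose now that Step 6 makes at least $n$ scans. Then $t_0,\dots,t_{n-1}$ are positive. By Lemma 3 b), the lines $\ell_0,\dots,\ell_n$ are distinct, so $n\le m-1$. At most $5\rho+1$ scans precede Step 6, which proves the bound. ■

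### 4.2 Uniform superlinear convergence of the two-phase radar method

By (6), the second phase is fast unless $\sigma_h$ grows by a large factor. The next lemma shows that a failed probe limits this growth, whatever the slopes of the instance.

**Lemma 4 (Conditioning after a failure)** *Suppose that probe $i$ fails. Omit the index $i$, and put $D=b-a$ and $S=(\lambda+1)G/D$. Then:*

*a) $\Delta(x)\le2S|x-\alpha^*|$ for all $x\in[a,b]$.*

*b) All the points $x_h$ lie in $[a,b]$.*

*c) $\sigma_h/\sigma_0\le2\lambda(\lambda+1)$ for all $h$.*

**Proof:** Put $p=\alpha^*-a$, $q=b-\alpha^*$ and
$$H=f^*-P(a)=f^*-N(b)\le G.$$
By Lemma 2 b), $f^*<v=U-G/\lambda$. Thus $P(b)-f^*$ and $N(a)-f^*$ both exceed $G/\lambda$. The concavity of $P$ and of $N$ gives
$$\frac{G}{\lambda q}\le\frac{P(b)-f^*}{q}\le\frac Hp,\qquad\qquad\frac{G}{\lambda p}\le\frac{N(a)-f^*}{p}\le\frac Hq.$$
Since $H\le G$, we obtain $p\le\lambda q$ and $q\le\lambda p$. As $p+q=D$, both $p$ and $q$ are at least $D/(\lambda+1)$. Therefore
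$$H/p\le S,\qquad H/q\le S.\tag{7}$$

(a) The quotient $(P(x)-f^*)/(x-\alpha^*)$ is positive and nonincreasing in $x$, and it equals $H/p$ at $x=a$. The quotient $(f^*-N(x))/(x-\alpha^*)$ is nonnegative and nondecreasing in $x$, and it equals $H/q$ at $x=b$. By (7), both are at most $S$ on $[a,b]\setminus\{\alpha^*\}$. Their sum is $\Delta(x)/|x-\alpha^*|$.

(b) We have $P(x_0)=v<P(b)$, so $x_0<b$. Also $N(x_1)=\ell_0(x_1)<v<N(a)$, so $x_1>a$. By Lemma 3, the steps alternate in direction and do not increase in length. Hence all the points $x_h$ lie in $[x_1,x_0]$.

(c) For even $h$, the line $\ell_h$ lies above $P$ and touches it at $x_h\ge\alpha^*$. Therefore
$$\mu_h\le\frac{P(x_h)-P(a)}{x_h-a}\le\frac Hp\le S.$$
For odd $h$, the line $\ell_h$ lies above $N$ and touches it at $x_h\le\alpha^*$, so
$$\mu_h\le\frac{N(x_h)-N(b)}{b-x_h}\le\frac Hq\le S.$$
Thus $\sigma_h\le2S$. On the other hand, $\ell_0(x_0)=v$ and $\ell_0(b)\ge P(b)\ge v+G/\lambda$. It follows that $\sigma_0\ge\mu_0\ge G/(\lambda D)$, which proves (c). ■

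**Proposition 1** *Suppose that probe $i$ fails, and let $A=\ln\big(2\lambda_i(\lambda_i+1)\big)$. Every iterate $x_n$ with $n\ge1$ satisfies*
$$\Delta(x_n)\le2(\lambda_i+1)\,G_i\Big(\frac An\Big)^n.$$

**Proof:** We may assume that $x_n\ne\alpha^*$. Then $t_0,\dots,t_n$ are defined and positive. We use (6), the inequality $1-1/z\le\ln z$, the inequality of arithmetic and geometric means, and Lemma 4 c):
$$\frac{t_n}{t_0}\le\prod_{h=0}^{n-1}\ln\frac{\sigma_{h+1}}{\sigma_h}\le\Big(\frac1n\ln\frac{\sigma_n}{\sigma_0}\Big)^n\le\Big(\frac An\Big)^n.$$
By Lemma 3 a), $|x_n-\alpha^*|\le t_n$. By Lemma 4 b), $x_n\in[a_i,b_i]$ and $t_0\le D$. Lemma 4 a) now gives $\Delta(x_n)\le2SD(A/n)^n$, and $SD=(\lambda_i+1)G_i$. ■

A late failure gives a weaker bound on the conditioning, but it comes after a large reduction of the gap. The main theorem balances these two effects.

**Theorem 2** *For every OPLC problem (1) and every $k\ge2$, the two-phase radar method satisfies*
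$$f^*-f(\alpha^k)\le\Delta_0\Big(\frac{174\ln k}{k}\Big)^k.\tag{8}$$
*Furthermore, with terms $o(1)$ that do not depend on the instance:*

*a) As $\varepsilon\to0$, the error is at most $\varepsilon\Delta_0$ after $(1+o(1))\dfrac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$ scans.*

*b) If all $m_j$ and $n_j$ are integers of absolute value at most $B$, the method stops at $\alpha^*$ after at most $(2+o(1))\dfrac{\ln B}{\ln\ln B}$ scans, as $B\to\infty$.*

**Proof:** We may assume that $\alpha^k\ne\alpha^*$. We distinguish two cases.

First case: no probe has failed within the first $k$ scans. By (4), $\alpha^k=a_i$ with $i=\lceil k/5\rceil$. The number $k$ is a sum of five nonnegative integers not exceeding $i$, so the multinomial theorem gives $k!\le5^k(i!)^5$. By Lemma 2 c) and $k!\ge(k/e)^k$,
$$f^*-f(\alpha^k)\le\frac{\Delta_0}{(i!)^5}\le\Delta_0\Big(\frac{5e}k\Big)^k.$$
This implies (8).

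Second case: probe $i$ has failed. By (5), $\alpha^k=x_n$ with $k=5i+n$ and $n\ge1$. Proposition 1, Lemma 2 c) and the multinomial theorem give
$$\frac{\Delta(\alpha^k)}{\Delta_0}\le2(\lambda_i+1)\frac{A^n}{(i!)^5\,n!}\le2(\lambda_i+1)\frac{(5+A)^k}{k!}.$$
Since $i+1\le2^i$, we have $2(\lambda_i+1)\le4\cdot2^{8i}\le4^k$. Since $i+1\le k/3$, we also have
$$5+A\le5+\ln4+16\ln(k/3)\le16\ln k.$$
As $64e<174$, we conclude that
$$\Delta(\alpha^k)\le\Delta_0\Big(\frac{174\ln k}k\Big)^k.\tag{9}$$
By (2), this proves (8).

(a) The logarithm of the factor multiplying $\Delta_0$ in (8) is $-(1+o(1))k\ln k$. Solving for $k$ gives the claim.

(b) Here $\Delta_0\le2B$. Each of $\alpha^*$ and $\alpha^k$ is either zero or the abscissa at which a line of $J^+$ meets a line of $J^-$. It is therefore a fraction with denominator at most $2B$. Suppose that $\alpha^k\ne\alpha^*$.

In the first case above, $\alpha^*-a_i\ge1/(4B^2)$. All slopes of $P$ are at least one, so $f^*-f(a_i)\ge1/(4B^2)$. Lemma 2 c) gives $(i!)^8\le8B^3$, and hence
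$$k\le5i\le\Big(\frac{15}8+o(1)\Big)\frac{\ln B}{\ln\ln B}.$$

In the second case, $\Delta(\alpha^k)$ is a positive fraction with denominator at most $2B$. By (9),
$$\Big(\frac{174\ln k}k\Big)^k\ge\frac1{4B^2},$$
so $k\le(2+o(1))\ln B/\ln\ln B$.

Once $\alpha^k=\alpha^*$, the next scan stops the method. ■

**Remark 2** In part b), each number computed by the method is obtained from the coefficients of a bounded number of input lines and from $\lambda_i$ by a bounded number of arithmetic operations. These numbers have $O(\log B)$ bits, so the faster rate does not rely on growing precision.

### 4.3 Optimality of the rate

We now consider an arbitrary deterministic method that accesses the lines only through scans. It may scan along any straight line, use unlimited storage and computation, and output any real number.

We answer its scans while building the instance in stages. Each stage adds four lines through a new optimal point. These lines modify the envelopes only inside a small window, which all earlier answers avoid.

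Fix an integer $K\ge2$ and put
$$T=\lceil15\sqrt K\rceil,\qquad\tau=T^K,\qquad M=2K\tau,\qquad d_k=T^{-2k-1},\qquad w_k=T^2d_k/4.$$
Then $T\ge22$ and $225K\le T^2\le256K$. Consequently
$$w_k>56Kd_k,\qquad w_{k+1}=d_k/4,\qquad\sum_{k\ge0}d_k\le\frac1{20}.\tag{10}$$

For $0\le k\le K$, *stage $k$* consists of a point and four lines, as follows.

- The point is $(\xi_k,\eta_k)$. Here $\xi_k=p_k/q_k$ is in lowest terms, $\frac34T^k\le q_k\le T^k$, and $q_k\eta_k$ is an integer.
- The four lines pass through this point and have integer coefficients. For each sign of the slope there is one line with absolute slope in each of the intervals
$$[M+2k\tau,\ M+(2k+1)\tau],\qquad[4M-(2k+1)\tau,\ 4M-2k\tau].\tag{11}$$

Such lines exist for any such point. Indeed, an integer slope $c$ gives an integer intercept exactly when $cp_k\equiv q_k\eta_k\pmod{q_k}$. This congruence has a solution in every closed interval of length $\tau\ge q_k$.

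All absolute slopes lie in $[M,4M]$. For $k\le K$, the first interval in (11) lies to the left of the second, because $M\ge4\tau$.

We start with $(\xi_0,\eta_0)=(1,0)$. Let $P_k$ and $N_k$ be the two envelopes of the lines of stages $0,\dots,k$, and let $W_k=[\xi_k-w_k,\ \xi_k+w_k]$.

**Lemma 5** *Let $k<K$, suppose that $P_k(\xi_k)=N_k(\xi_k)=\eta_k$, and let $\ell$ be any straight line. Stage $k+1$ can be chosen so that:*

*a) $|\xi_{k+1}-\xi_k|\le2d_k$, $\ 0\le\eta_k-\eta_{k+1}\le20Md_k$, and $W_{k+1}\subset W_k$.*

*b) $P_{k+1}(\xi_{k+1})=N_{k+1}(\xi_{k+1})=\eta_{k+1}$.*

*c) Outside $W_k$, the new increasing lines lie strictly above $P_k$, and the new decreasing lines lie strictly above $N_k$.*

*d) Over $W_{k+1}$, the line $\ell$ meets neither the graph of $P_{k+1}$ nor that of $N_{k+1}$.*

**Proof:** We construct four candidates that satisfy (a)–(c), and then select one that satisfies (d). We use the coordinates
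$$X=\frac{\alpha-\xi_k}{d_k},\qquad Y=\frac{\eta_k-y}{4Md_k}.$$

For either sign, the equation $p'q_k-p_kq'=\pm1$ has an integer solution with $T^{k+1}-q_k<q'\le T^{k+1}$. The fraction $p'/q'$ is in lowest terms, and $q'\ge\frac34T^{k+1}$. Moreover,
$$\frac{p'}{q'}-\xi_k=\pm\frac1{q_kq'},\qquad d_k\le\frac1{q_kq'}\le\frac{16}9d_k.$$
This gives one abscissa with $X\in[1,2]$ and one with $X\in[-2,-1]$.

For each of them, $4Md_kq'\ge3MT^{-k}\ge1$. Hence some integer multiple of $1/q'$ is an ordinate with $Y\in[2,3]$, and another is an ordinate with $Y\in[4,5]$. We have four candidate points. For each of them we choose four lines as in (11), with $k+1$ in place of $k$.

(a) This follows from the ranges of $X$ and $Y$ and from (10).

(b) Both old envelopes are $4M$-Lipschitz. At $\xi_{k+1}$ their values are therefore at least $\eta_k-8Md_k$, which is at least $\eta_{k+1}$ because $Y\ge2$. The new lines take the value $\eta_{k+1}$ there.

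(c) Let $r$ be a new line, with slope $c$, and let $E_k$ be the old envelope of its class. By (a),
$$r(\xi_k)\ge\eta_{k+1}-8Md_k\ge\eta_k-28Md_k.$$
By (11), one of the two lines of stage $k$ in this class has slope at least $c+\tau$, and the other has slope at most $c-\tau$. Thus
$$E_k(\alpha)\le\eta_k+c(\alpha-\xi_k)-\tau|\alpha-\xi_k|.$$
Since $M=2K\tau$, it follows that
$$r(\alpha)-E_k(\alpha)\ge\tau\big(|\alpha-\xi_k|-56Kd_k\big).$$
By (10), this is positive outside $W_k$.

(d) By (b), (10) and the Lipschitz bound, the parts of both new graphs over $W_{k+1}$ lie in a square centered at the candidate point, with half-side $1/4$ in the coordinates $(X,Y)$. The four squares lie in the four different open quadrants determined by $X=0$ and $Y=7/2$. A straight line meets at most three of these quadrants. We select a candidate whose square is missed by $\ell$. ■

**Theorem 3** *Let $K\ge2$, and consider a deterministic method that accesses the lines only through scans and outputs a point $x$ after at most $K-1$ scans. There is an OPLC problem with $4(K+1)$ lines, whose coefficients are integers of absolute value at most $12K\lceil15\sqrt K\rceil^K$, on which*
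$$f^*-f(x)>\tfrac12\,(256K)^{-K}\Delta_0.\tag{12}$$
*Consequently, in the worst case every deterministic method based on scans needs at least:*

*a) $(1-o(1))\dfrac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$ scans to guarantee error at most $\varepsilon\Delta_0$;*

*b) $(2-o(1))\dfrac{\ln B}{\ln\ln B}$ scans to find a maximizer for integer coefficients of absolute value at most $B$.*

**Proof:** We may assume that exactly $K-1$ scans are made. For $k=1,\dots,K-1$, we choose stage $k$ by applying Lemma 5 to the line of the $k$-th scan. We then answer that scan using $P_k$ or $N_k$. When the method outputs $x$, we choose stage $K$ by applying Lemma 5 to the vertical line $\alpha=x$. The final instance is $f=\min\{P_K,N_K\}$.

First we check that all answers are correct for this instance. Let $I$ be the interval returned by scan $k$. By Lemma 5 a) and d), its end points have abscissas outside $W_h$ for every $h\ge k$. Assume that the answer is correct at stage $h$, where $k\le h<K$, and let $r$ be a line of stage $h+1$ in the scanned class.

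By Lemma 5 c), $r$ lies strictly above each point of $I$ with abscissa outside $W_h$. For a vertical scan this covers all of $I$. For any other scan, each point of $I$ lies between two such points of $I$, namely end points or distant points of an unbounded end. Thus $r$ lies strictly above all of $I$. Adding $r$ changes neither $I$ nor the set of lines through its end points. By induction, the answer is correct at stage $K$, so the method outputs $x$ on the final instance.

Next we estimate the data. Lemma 5 a) and (10) give $\xi_k\in[0.9,1.1]$ and $|\eta_k|\le M$ for all $k$. Every intercept therefore has absolute value at most $M+4.4M\le6M=12KT^K$, and the slopes satisfy the same bound. By Lemma 5 b), $\alpha^*=\xi_K>0$, and $\Delta_0\le8M\xi_K\le9M$.

Finally, Lemma 5 d) for the vertical line gives $|x-\alpha^*|>w_K$. All absolute slopes are at least $M$, so
$$\frac{f^*-f(x)}{\Delta_0}>\frac{w_K}9=\frac T{36}\,T^{-2K}\ge\frac12\,(256K)^{-K}.$$
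This proves (12).

For (a), take the largest $K$ with $\frac12(256K)^{-K}\ge\varepsilon$. For (b), take the largest $K$ with $12KT^K\le B$, and observe that $\ln(12KT^K)=(\frac12+o(1))K\ln K$. ■

In particular, no deterministic method based on scans has error at most $C\Delta_0\exp(-cp^k)$ for all instances and all $k$, with constants $C,c>0$ and $p>1$. Convergence of order two, as stated in [Bel07], cannot be made uniform by any such method.

## 5 An analytical test

We compare the two radar methods on a family that can be treated by hand. For an integer $n\ge1$, take the increasing lines
$$r_j(\alpha)=2^{n-j}(\alpha-j-1),\qquad j=0,\dots,n,$$
together with the constant line $0$ and the line $n+1-\alpha$. The coefficients are integers bounded by $B=2^n$. We have $\alpha^*=n+1$, $f^*=0$ and $\Delta_0=2^n$.

### 5.1 The original radar method

Let $k\in\{0,\dots,n\}$. Then $r_j(k)\ge0$ for $j<k$, while for $0\le h\le n-k$,
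$$r_{k+h}(k)=-\frac{h+1}{2^h}\,2^{n-k}\ge-2^{n-k}=r_k(k).$$
Thus $r_k$ is the steepest active line at $\alpha=k$. It meets the graph of $N$ at $\alpha=k+1$.

The radar method therefore visits $0,1,\dots,n+1$ and needs $\log_2B+1$ iterations. After $k\le n$ iterations its error is exactly $2^{-k}\Delta_0$. Since $n$ is arbitrary, the original method satisfies no uniform superlinear bound.

### 5.2 The two-phase radar method

Here $U_i=0=f^*$ at every iteration, so every probe succeeds. Each $a_i$ is zero or the root of a line $r_j$, and hence an integer. If iteration $i$ takes place, then $a_i\le n$ and $G_i=-P(a_i)\ge1$. Lemma 2 c) gives $(i!)^8\le2^n$.

The number of scans is thus at most $5i+2$, for the largest $i$ satisfying this inequality. Table 1 lists the resulting counts.

Table 1: Number of scans, derived from the formulas above. A radar iteration is counted as two scans.

| $n=\log_2B$ | Radar | Two-phase radar (upper bound) |
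|---|---|---|
| 10 | 22 | 12 |
| 100 | 202 | 37 |
| 1000 | 2002 | 167 |

## 6 Conclusions

The two-phase radar method terminates finitely and converges superlinearly at a rate that holds for all OPLC functions at once. It uses constant storage and needs no bound on the slopes. Among deterministic methods based on scans, its number of scans is optimal up to a factor $1+o(1)$, both for a prescribed accuracy and for the exact solution of integer instances.

Some questions remain open. The error bounds (8) and (12) differ by a factor of order $\ln k$ in the base, which does not affect the leading terms of the scan counts. The lower bound does not cover randomized methods. Finally, the constants have not been optimized, and the behavior of the method in floating-point arithmetic has not been tested.
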